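# AN EXPONENTIAL TIME LOWER BOUND FOR SUMS OF HERMITIAN SQUARES GIVEN BY STRAIGHT-LINE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a polynomial in $n\ge2$ noncommuting variables, given by a skew straight-line program, is a sum of hermitian squares is shown to be EXP-hard. Unconditionally, no deterministic multitape Turing machine does this in time $O(N/d^6)$, where $2d$ is the degree and $N$ is the number of words of length at most $d$, even for programs of size at most $d^5$. For one-sided programs of size $s$, by contrast, a linear version of the Newton chip method gives Gram matrices of order at most $s+1$.

## 1. INTRODUCTION

### 1.1. Notation

Fix $n\ge2$; implied constants may depend on $n$. Let $\mathbb R\langle X\rangle$ be the algebra of *NC polynomials* in $X=(X_1,\dots,X_n)$, with the involution $*$ that reverses words. The lengths of the longest and the shortest word in $f$ are $\deg f$ and $\operatorname{mindeg}f$. We write $\Sigma^2$ for the cone of sums of hermitian squares (SOHS) $\sum_k g_k^*g_k$, and put
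$$N=N(n,d):=\frac{n^{d+1}-1}{n-1},\qquad \Theta_d:=\sum_{\deg w\le d}w^*w,$$
where the sum runs over words. By the theorem of Helton and McCullough [Hel02, McC01, MP05], a symmetric $f$ lies in $\Sigma^2$ if and only if $f(A)\succeq0$ for every tuple $A$ of real symmetric matrices of a common size.

A *straight-line program* of size $s$ is a list $p_1,\dots,p_s$ in which each entry is $1$, a variable, or the sum, difference or product of two earlier entries. It *computes* $p_s$. The program is *skew* if every product has a variable as one of its factors, and *one-sided* if the left factor is always a variable. Up to polynomial changes in size, one-sided programs are algebraic branching programs; see [Nis91, LMS16] for these models. A skew program of size $s$ computes a polynomial of degree at most $s$ with integer coefficients bounded by $2^s$.

All running times refer to deterministic multitape Turing machines. EXP is the class of languages decidable in time $2^{\ell^{O(1)}}$ on inputs of length $\ell$. Reductions are polynomial time many-one reductions.

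### 1.2. Motivation and Contribution

The Gram matrix method tests a polynomial of degree $2d$ for membership in $\Sigma^2$ with a semidefinite program (SDP) of order $N(n,d)$. Klep and Povh [KP10] showed that this exponential growth can be avoided for polynomials with few monomials: their Newton chip method yields an SDP whose order is polynomial in the length of the expanded input. Many polynomials have short descriptions and long expansions, however. We ask how far the improvement extends to them.

It extends to one-sided programs. In §2 we replace chips of words by chips of polynomials and obtain Gram matrices of order at most $s+1$.

Our main result is that no algorithm achieves such an improvement once variables may be multiplied from both sides. For skew programs, **membership in $\Sigma^2$ is EXP-hard, and it cannot be decided in time $O(N(n,d)/d^6)$** (Theorem 4.3). Thus, in the worst case and up to a power of $\log N$, deciding membership costs at least as much as listing the unreduced word vector of the Gram matrix method. This rests on no complexity hypothesis, and it covers algorithms that make no use of SDP. The hard programs have size at most $d^5$, and their polynomials satisfy $\deg f-\operatorname{mindeg}f\le2$. If a tolerance of $2^{-N^2}$ is allowed, the problem is EXP-complete.

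The closest earlier lower bounds known to us concern homogeneous polynomials, whose Gram matrix is unique. Skew programs can produce any integer matrix product operator as this Gram matrix. Kliesch, Gross and Eisert [KGE14] proved that detecting negative eigenvalues of such operators is NP-hard, and the PSPACE-hardness of the precise local Hamiltonian problem, due to Fefferman and Lin [FL18], transfers in the same way. That route ends at PSPACE (Remark 4.4). Mehta, Slofstra and Zhao [MSZ23] proved that positivity is undecidable in tensor products of free algebras, whereas in the free algebra it is decidable.

It is a familiar principle that succinct input turns P-hardness into EXP-hardness [PY86], and other exponentially large SDPs are known to be EXP-hard [IKW12]. Two things prevent a direct appeal to this principle. The constraint matrices of the SOHS problem are fixed, so only the right-hand side is at our disposal. Moreover, that right-hand side must be generated by a skew program, not by an arbitrary Boolean circuit. In §3 we encode Horn clauses [JL76] by the spectral projections of two matrices. In §4 we arrange the simulation of Hennie–Stearns and Pippenger–Fischer [HS66, PF79] so that a skew program generates all the clauses. An application to optimization follows in §5.

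## 2. SUMS OF HERMITIAN SQUARES AND PROGRAMS

### 2.1. Linear chips

For a word $a$, let $\partial_a$ be the linear map that sends a word $aw$ to $w$ and annihilates the words not beginning with $a$. Let
$$\mathcal V(f):=\operatorname{span}\{\partial_af\mid a\text{ a word}\}.$$
For a word $f$ this is the span of its right chips. In general its dimension is the rank of the Hankel matrix of $f$. Spaces built from the subexpressions of a formula play a similar role in the rational Positivstellensätze of [KPV17, JKV26]. The following version has a short direct proof.

**Theorem 2.1.** *If $f=\sum_kg_k^*g_k$, then $g_k\in\mathcal V(f)$ for all $k$. Hence, if the entries of a vector $W$ span a space containing $\mathcal V(f)$, then $f\in\Sigma^2$ if and only if $f=W^*GW$ for some $G\succeq0$.*

*Proof.* Put
$$U:=\mathcal V(f)+\sum_k\mathcal V(g_k),\qquad U':=\mathcal V(f)+\sum_i\partial_{X_i}U.$$
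Let $\varphi$ be a linear functional on $\mathbb R\langle X\rangle$ that vanishes on $U'$. Define a functional $\Phi$ on words by $\Phi(w):=\sum\varphi(u)\varphi(v)$, summing over all pairs of words with $u^*v=w$. Sorting the factorizations of $p^*q$ by the position of the cut gives
$$\Phi(p^*q)=\varphi(p)\varphi(q)+\sum_{a\ne1}\big(\varphi(\partial_ap)\,\varphi(a^*q)+\varphi(a^*p)\,\varphi(\partial_aq)\big).$$
This holds for words $p,q$, and so for all polynomials. The last sum vanishes for $p,q\in U+\mathbb R$. Therefore
$$\sum_k\varphi(g_k)^2=\Phi(f)=\Phi(1^*f)=\varphi(1)\varphi(f)=0.$$
As $\varphi$ was arbitrary, all $g_k$ lie in $U'$, and $U=U'$. Iterating gives $U=\mathcal V(f)+\sum_{\deg a=j}\partial_aU$ for every $j$. For large $j$ this reads $U=\mathcal V(f)$. ∎

**Corollary 2.2.** *Let $f$ be symmetric and computed by a program of size $s$. Then membership of $f$ in $\Sigma^2$ is equivalent to the feasibility of a Gram matrix SDP of order at most $2^s$. If the program is one-sided, order $s+1$ suffices.*

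*Proof.* For a one-sided program, the span of $1,p_1,\dots,p_s$ is invariant under all $\partial_{X_i}$, and so contains $\mathcal V(f)$.

In general put $\nu(p):=\dim(\mathbb R+\mathcal V(p))-1$. Clearly $\nu(p\pm q)\le\nu(p)+\nu(q)$. Since $\partial_{X_i}(pq)=(\partial_{X_i}p)q+p(0)\partial_{X_i}q$, the space
$$(\mathbb R+\mathcal V(p))q+(\mathbb R+\mathcal V(q))$$
is invariant. Both summands contain $q$, so $\nu(pq)\le\nu(p)+\nu(q)$. By induction, $\nu(p_k)\le2^{k-1}$. ∎

**Example 2.3.** For $f=1+(X_1+\dots+X_n)^{2d}$, the Newton chip method returns all $N(n,d)$ words, whereas $\dim\mathcal V(f)=2d+1$.

The skew recursion $p\mapsto\sum_iX_ipX_i$ computes $\sum_{\deg w=d}w^*w$ in $O(d)$ steps. The unique Gram matrix of this homogeneous polynomial is the identity, so $n^d$ squares are needed and no choice of $W$ gives a small SDP. Its positivity is nevertheless evident from the program. A large Gram matrix alone therefore does not imply a lower bound on running time.

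### 2.2. Skew programs and SDP

The next statement is a standard consequence of the ellipsoid method; compare [GMV26] for commuting variables.

**Proposition 2.4.** *Suppose a skew program of size $s$ computes a symmetric $f$ with $\deg f\le2d$, and let $b\in\mathbb N$. The cases $f\in\Sigma^2$ and $f+2^{-b}\Theta_d\notin\Sigma^2$ can be distinguished in time polynomial in $s$, $b$ and $N(n,d)$.*

*Proof.* Running the program modulo words of length greater than $2d$ gives the coefficients of $f$. Let $\mathcal K$ be the set of $*$-invariant linear functionals $L$ on the polynomials of degree at most $2d$ such that
$$M_L:=(L(u^*v))_{\deg u,\deg v\le d}\succeq0,\qquad \operatorname{tr}M_L=L(\Theta_d)=1.$$
The cone of SOHS of degree at most $2d$ is closed [MP05, Proposition 3.4]. Hence $f+\varepsilon\Theta_d\in\Sigma^2$ if and only if $\min_{L\in\mathcal K}L(f)\ge-\varepsilon$.

Declare the words to be orthonormal. The operators $S_i:p\mapsto X_ip+\partial_{X_i}p$ are then symmetric. For $L_0(p):=\langle p(S)1,1\rangle$ we have $M_{L_0}=T^tT$, where $T$ is a unitriangular integer matrix with entries at most $2^d$. So $\det M_{L_0}=1$, and the least eigenvalue of $M_{L_0}$ is at least $2^{-N^{O(1)}}$.

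Within its affine hull, $\mathcal K$ thus contains a ball of radius $2^{-N^{O(1)}}$ about the known point $L_0/L_0(\Theta_d)$. It is bounded by the trace condition, and membership in it can be tested in polynomial time. For such a convex body, the minimum of a linear function can be approximated to within $2^{-b-2}$ in polynomial time [GLS88, §4.3]. ∎

## 3. HORN CLAUSES AND HERMITIAN SQUARES

### 3.1. Prescribing the values of words

Words of a common length behave, in the limit, like independent vector variables.

**Lemma 3.1.** *Let $A_1,\dots,A_n$ be symmetric operators on a Euclidean space $H$, and let $k\ge1$. For each word $w$ of length $k$ let $v_w\in H$, with $\sum_w\|v_w\|^2\le1$. For every $0<\mu\le1$ there are symmetric operators $A_i'$ on a Euclidean space $H\oplus H'$ and a vector $\xi$ of norm $\mu^{-k(k+1)/2}$ such that*
$$\|A_i'-(A_i\oplus0)\|\le2k\mu,\qquad \|w(A')\xi-v_w\|\le(2k)^k\mu\quad\text{for }\deg w=k.$$

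*Proof.* Let $H'$ have an orthonormal basis $e_w$ indexed by the words of length less than $k$. Put $e_w:=v_w$ for words of length $k$. For $j<k$, *level $j$* is the span of the $e_w$ with $\deg w=j$, and level $k$ is $H$. The operator
$$T_{ij}:=\sum_{\deg w=j-1}e_{X_iw}\,e_w^t\qquad(1\le j\le k)$$
has norm at most $1$, maps level $j-1$ into level $j$, and vanishes on the other levels. Set
$$A_i':=(A_i\oplus0)+\sum_{j=1}^k\mu^{k+1-j}(T_{ij}+T_{ij}^t),\qquad \xi:=\mu^{-k(k+1)/2}e_1.$$

Expand $w(A')\xi$, applying the letters from right to left. Before the $j$-th letter is applied, only the levels up to $j-1$ are occupied. So $A_i\oplus0$ contributes nothing. Each contributing term carries at least the power $\mu^{k+1-j}$, with equality only for $T_{ij}$. Choosing $T_{ij}$ at every step gives $v_w$. Each of the fewer than $(2k)^k$ other products gives a vector of norm at most $\mu$. ∎

### 3.2. The polynomial of a Horn system

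A *Horn system* consists of a finite set $P$ of *atoms* and a nonempty finite family $C$ of *clauses*. A clause $c$ has a possibly empty set $B_c\subseteq P$ of *premises* and a *head* $r_c\in P$. The *derivable* atoms form the smallest set that contains $r_c$ whenever it contains $B_c$. The system is *acyclic* if there is a numbering $h:P\to\{1,\dots,|P|\}$ with $h(p)<h(r_c)$ whenever $p\in B_c$.

Regard each pair $(p,c)$ with $p\in B_c$ as an edge joining $p$ and $r_c$. A colouring $\tau:P\to\{1,\dots,\kappa\}$, with $\kappa\ge2$, is *good* if

1. the two ends of every edge have colours of opposite parity;
2. different edges at the same atom lead to atoms of different colours.

In particular, every atom then lies on at most $\kappa$ edges, and no two edges have the same ends.

Fix a good colouring and an atom $p_0$. Choose pairwise distinct words of length $d-1$: a word $w_p$ for each $p\in P$, and a word $w_{c,j}$ for each $c\in C$ and $j\in\{1,\dots,\kappa\}\setminus\{\tau(r_c)\}$. Let $K:=3(\kappa+1)$, and define
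$$u_{c,j}:=\begin{cases}K\,w_{r_c}&\text{if } j=\tau(r_c),\\ w_{c,j}&\text{if }1\le j\le\kappa,\ j\ne\tau(r_c),\end{cases}\qquad\quad u_{c,0}:=\sum_{p\in B_c}w_p-\sum_{j=1}^\kappa u_{c,j}.$$
Let $Z_c:=X_1$ if $\tau(r_c)$ is odd, and $Z_c:=X_2$ otherwise. The polynomial of the system is
$$f:=\sum_{c\in C}\sum_{j=0}^{\kappa}u_{c,j}^*(Z_c-j)^2u_{c,j}\;-\;w_{p_0}^*w_{p_0}.\tag{1}$$
It is symmetric, with $\deg f=2d$ and $\operatorname{mindeg}f\ge2d-2$.

To see the idea, suppose that the squares belonging to $c$ vanish on a vector $\xi$. The vectors $u_{c,j}(A)\xi$ then lie in different eigenspaces of $Z_c(A)$. So $Kw_{r_c}(A)\xi$ is an orthogonal projection of $\sum_{p\in B_c}w_p(A)\xi$. Vanishing premises force a vanishing head, while the converse fails. A related step-by-step elimination of vectors appears in the free elliptic pencils of [KPV17].

**Theorem 3.2.** *Let $f$ be the polynomial (1) of an acyclic Horn system with a good colouring.*

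(a) *If $p_0$ is derivable, then $f\in\Sigma^2$.*

(b) *If $p_0$ is not derivable, then $f\notin\Sigma^2$. If in addition $N=N(n,d)$ exceeds a suitable constant, then $f+2^{-N^2}\Theta_d\notin\Sigma^2$.*

*Proof.* (a) Fix symmetric matrices $A$ and a vector $\xi$, and write $v_p:=w_p(A)\xi$. For a clause $c$ put
$$y_j:=u_{c,j}(A)\xi,\quad z_j:=(Z_c(A)-j)y_j,\quad U_c:=\sum_{j=0}^\kappa\|y_j\|^2,\quad E_c:=\sum_{j=0}^\kappa\|z_j\|^2.$$
The symmetry of $Z_c(A)$ gives $(j-k)\langle y_j,y_k\rangle=\langle y_j,z_k\rangle-\langle z_j,y_k\rangle$. Hence
$$\sum_{j\ne k}|\langle y_j,y_k\rangle|\le2\sum_j\|y_j\|\sum_k\|z_k\|\le2(\kappa+1)\sqrt{U_cE_c}\le\tfrac12U_c+2(\kappa+1)^2E_c.$$
It follows that $U_c\le2\|\sum_jy_j\|^2+4(\kappa+1)^2E_c$. Since $\sum_jy_j=\sum_{p\in B_c}v_p$ and $|B_c|\le\kappa$, we obtain
$$K^2\|v_{r_c}\|^2\le U_c\le2\kappa\sum_{p\in B_c}\|v_p\|^2+4(\kappa+1)^2E_c.\tag{2}$$

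For each derivable atom choose a clause that has this atom as its head and has only derivable premises. Add the inequalities (2) for the chosen clauses. Every atom is a premise of at most $\kappa$ clauses. So the sum $S$ of $\|v_p\|^2$ over the derivable atoms satisfies
$$K^2S\le2\kappa^2S+4(\kappa+1)^2\sum_{c\in C}E_c.$$
As $K^2-2\kappa^2\ge4(\kappa+1)^2$, we conclude that $\|v_{p_0}\|^2\le S\le\sum_cE_c$. This says that $\langle f(A)\xi,\xi\rangle\ge0$. By the Helton–McCullough theorem, $f\in\Sigma^2$.

(b) Let $Q$ be the set of atoms that are not derivable. Every clause $c$ with $r_c\in Q$ has a premise in $Q$. Choose one and call it $p_c$. Put $R:=2K\kappa$, and define a symmetric $Q\times Q$ matrix $\Gamma$ by
$$\Gamma_{p,p}:=R^{-2h(p)},\qquad \Gamma_{p_c,r_c}=\Gamma_{r_c,p_c}:=KR^{-2h(r_c)}\quad(r_c\in Q),$$
with all other entries zero. If $\Gamma$ is scaled to have unit diagonal, its nonzero off-diagonal entries become $KR^{h(p_c)-h(r_c)}\le1/(2\kappa)$. There are at most $\kappa$ of them in each row, so $\Gamma$ is positive definite.

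Choose vectors $v_p$, $p\in Q$, in a Euclidean space $H$ with $\langle v_p,v_q\rangle=\Gamma_{p,q}$. Put $v_p:=0$ for $p\notin Q$. By property 1 of the colouring, the vectors of odd colour are pairwise orthogonal. So there is a symmetric operator $A_1$ with $A_1v_p=\tau(p)v_p$ for these vectors and $A_1=0$ on their orthogonal complement. Define $A_2$ in the same way from the even colours, and let $A_i:=0$ for $i>2$.

Write $\Pi_{c,j}$ for the orthogonal projection onto $\ker(Z_c(A)-j)$, so that $\sum_{j=0}^\kappa\Pi_{c,j}=I$. Let $s_c:=\sum_{p\in B_c}v_p$.

CLAIM: $\Pi_{c,\tau(r_c)}\,s_c=Kv_{r_c}$ for every clause $c$.

*Proof:* The range of this projection is spanned by the pairwise orthogonal vectors $v_q$ with $\tau(q)=\tau(r_c)$. Suppose that $p\in B_c$ and $\langle v_p,v_q\rangle\ne0$ for such a $q$. Then $p\neq q$, so $p$ and $q$ are joined by an edge of the form $(p_{c'},c')$. By property 2 this edge is $(p,c)$. Thus $q=r_c\in Q$ and $p=p_c$. If $r_c\notin Q$, both sides of the claimed identity are therefore zero. If $r_c\in Q$, the left side is $\Gamma_{p_c,r_c}\Gamma_{r_c,r_c}^{-1}v_{r_c}=Kv_{r_c}$. This proves the claim.

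Assign a vector $v_w$ to each word $w$ of length $d-1$ by
$$w_p\mapsto v_p,\qquad w_{c,j}\mapsto\Pi_{c,j}s_c,$$
sending unused words to $0$. For words of length $d$ put $v_{X_iw}:=A_iv_w$, and extend the assignment linearly. By the claim, $u_{c,j}\mapsto\Pi_{c,j}s_c$ for all $0\le j\le\kappa$. Hence $(Z_c-j)u_{c,j}\mapsto0$.

Expanding the squares in (1) gives $f=\sum G_{w,w'}\,w^*w'$, where $w,w'$ have length $d-1$ or $d$. We have just shown that
$$\sum G_{w,w'}\langle v_w,v_{w'}\rangle=-\|v_{p_0}\|^2<0.\tag{3}$$
Rescale all the vectors so that $\sum_{\deg w=d-1}\|v_w\|^2=1$, and denote the resulting value of (3) by $-\eta$. Apply Lemma 3.1 with $k=d-1$. Then $\langle f(A')\xi,\xi\rangle\to-\eta$ as $\mu\to0$, so $f\notin\Sigma^2$.

It remains to estimate the margin. The chosen words are distinct, so $|P|,|C|,\kappa\le N$. Also $d\le\log_2N$. Before the rescaling we had $\|v_{p_0}\|\ge R^{-N}$ and $\|v_w\|\le\kappa$ for $\deg w=d-1$. Thus
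$$\eta\ge2^{-O(N\log N)},\qquad \sum|G_{w,w'}|\le N^{O(1)}.$$
Since $\|A_i'\|\le\kappa+2d$, Lemma 3.1 gives $\|w(A')\xi-v_w\|\le2^{O(N)}\mu$ for the words of length $d-1$ and $d$. Consequently
$$|\langle f(A')\xi,\xi\rangle+\eta|\le2^{O(N)}\mu.$$
We can therefore choose $\mu$ with $\log(1/\mu)=O(N\log N)$ such that $\langle f(A')\xi,\xi\rangle\le-\eta/2$. For this $\mu$,
$$\langle\Theta_d(A')\xi,\xi\rangle\le N(\kappa+2d)^{2d}\mu^{-d(d-1)}\le2^{O(N\log^3N)}.$$
For large $N$, the matrix $(f+2^{-N^2}\Theta_d)(A')$ is thus not positive semidefinite. ∎

## 4. THE LOWER BOUND

### 4.1. Computations described by few rules

Let $I_m:=\{0,\dots,n^m-1\}$. A *window* is a set of the form
$$D=\{x\in I_m\mid \alpha\le(x\bmod n^e)\le\beta\},\qquad 0\le e\le m,\quad 0\le\alpha\le\beta<n^e.$$
We use Horn systems whose atoms are the pairs $(x,\sigma)$ of an *address* $x\in I_m$ and a *type* $\sigma$. A *rule* consists of a window $D$, types $\sigma,\sigma_1,\dots,\sigma_\nu$, and integer *shifts* $\delta_1,\dots,\delta_\nu$ with $D+\delta_i\subseteq I_m$. It stands for the clauses
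$$\{(x+\delta_1,\sigma_1),\dots,(x+\delta_\nu,\sigma_\nu)\}\to(x,\sigma),\qquad x\in D.$$

**Proposition 4.1.** *Let $M$ be a machine that halts within $O(n^\ell)$ steps on inputs of length $\ell$, and let $m_0$ be a sufficiently large constant. Given an input $y$ of length $\ell$, put $m:=\ell+m_0$. In polynomial time one can construct $O(m^2)$ types, $O(m^2)$ rules with $O(1)$ premises each, a colouring of the types with $\kappa=O(m^2)$ colours, and an atom $p_0$, such that:*

(a) *the resulting Horn system is acyclic;*

(b) *colouring each atom by the colour of its type is good;*

(c) *$p_0$ is derivable if and only if $M$ accepts $y$.*

*The constants depend on $M$.*

*Proof.* We may assume that $M$ returns its first head to cell $0$ before halting, and that a halting configuration is its own successor. Choose $m_0$ so that both $\ell$ and the running time are at most $n^{m-2}$. The computation is then unchanged if all tapes are made cyclic of length $n^m$.

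Record a configuration on cyclic tapes as a sequence of *columns*. For each tape, column $i$ contains the symbol in cell $i$. If the head of that tape is on cell $i$, the symbol is marked with the current state.

We first build a circuit with gates $\sigma(x)$, $x\in I_m$, taking values in a fixed finite set. A *block of level $j$* is an interval $[x_0,x_0+n^j)\subseteq I_m$ with $n^j\mid x_0$. For $2\le j\le m$ there will be gate types $\mathrm{in}_j$ and $\mathrm{out}_j$ with the following property.

$(*)$ If $\mathrm{in}_j$ describes a configuration on a block of level $j$, with cyclic tapes of length $n^j$, then $\mathrm{out}_j$ describes on that block the configuration $n^{j-2}$ steps later.

For $j=2$, let each gate $\mathrm{out}_2(x)$ compute its column of the successor configuration from the $n^2$ gates $\mathrm{in}_2$ of its block.

Let $j\ge3$ and $q:=n^{j-1}$. Introduce types $F_0=\mathrm{in}_j,F_1,\dots,F_n=\mathrm{out}_j$, and types $\chi_{b,k}$ for $0\le b<n$ and $0\le k<j$. Their dependence on $j$ is suppressed. The following definitions are made for each tape separately, in each block of level $j$ with first address $x_0$, and for each $0\le b<n$. Positions within the block are read modulo $nq$. Put
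$$\chi_{b,0}(x_0+i):=\begin{cases}1&\text{if }F_b(x_0+i+q/n)\text{ is marked},\\0&\text{otherwise},\end{cases}$$
$$\chi_{b,k+1}(x_0+i):=\max_{0\le e<n}\chi_{b,k}(x_0+i-en^k)\qquad(0\le k<j-1).$$
Then $\chi_b:=\chi_{b,j-1}$ is the indicator of the arc of $q$ consecutive cells that begins $q/n$ cells to the left of the head. For $0\le i<q$ put
$$\mathrm{in}_{j-1}(x_0+bq+i):=F_b(x_0+eq+i),$$
where $e\in\{0,\dots,n-1\}$ is the unique index with $\chi_b(x_0+eq+i)=1$. Finally, for $0\le i<q$ and $0\le e<n$, put
$$F_{b+1}(x_0+eq+i):=\begin{cases}\mathrm{out}_{j-1}(x_0+bq+i)&\text{if }\chi_b(x_0+eq+i)=1,\\F_b(x_0+eq+i)&\text{otherwise}.\end{cases}$$
On arguments that do not arise from configurations, the gate functions are defined arbitrarily.

These formulas wrap each arc around a cyclic tape of length $q$, run $M$ for $q/n^2$ steps in the $b$-th subblock, and write the result back. Since
$$q/n^2\le\min\{q/n,\ q-q/n-1\},$$
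no head leaves its arc during these steps. So $F_{b+1}$ is the configuration $q/n^2$ steps after $F_b$, and $(*)$ follows by induction. Processing the subblocks recursively in the order $b=0,\dots,n-1$ evaluates every gate after its arguments. Hence the circuit is acyclic.

Let the gates $\mathrm{in}_m$ be constants describing the initial configuration. This takes at most $\ell+2$ windows. Let $\mathrm{acc}(x)$ be $1$ if the first tape of $\mathrm{out}_m(x)$ is marked with the accepting state, and $0$ otherwise.

There are $O(m^2)$ gate types. For each type other than $\mathrm{in}_m$, the set $I_m$ splits into $O(1)$ windows on which the gate function, the types of the arguments and their shifts are constant. Indeed, at level $2$ we treat the $n^2$ positions separately. At the higher levels it suffices to cut a block at the boundaries of its subblocks and at the positions where one of the $O(1)$ arguments wraps around.

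Now take as Horn types the pairs $(\sigma,\gamma)$ of a gate type and a value. For each of the above windows and each tuple of argument values, introduce the rule which says that these argument values imply the corresponding value of the gate. The system is acyclic. By induction along the circuit, $(x,(\sigma,\gamma))$ is derivable exactly when $\sigma(x)=\gamma$. So $p_0:=(0,(\mathrm{acc},1))$ satisfies (c).

To obtain (b), consider each premise $(x+\delta_i,\sigma_i)$ of each rule. Introduce three new types $\sigma',\sigma'',\sigma'''$, used only for this premise. Replace the premise by $(x,\sigma''')$, and add on the same window the three rules
$$(x+\delta_i,\sigma_i)\to(x,\sigma'),\qquad(x,\sigma')\to(x,\sigma''),\qquad(x,\sigma'')\to(x,\sigma''').$$
This preserves (a), (c) and the size bounds. Give distinct odd colours to the old types and the types $\sigma''$, and distinct even colours to the types $\sigma'$ and $\sigma'''$. Every edge now joins opposite parities. Any two types are linked by at most one premise of one rule, and that premise has a fixed shift. So an atom has at most one edge leading to any given colour. ∎

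### 4.2. The skew program

For $x=\sum_{i<m}x_in^i\in I_m$ with digits $0\le x_i<n$, define the word
$$[x]:=X_{x_0+1}X_{x_1+1}\cdots X_{x_{m-1}+1}.$$

**Lemma 4.2.** *Let $D$ be a window with $D+\delta,\ D+\delta'\subseteq I_m$. A skew program computing $g$ can be extended, in polynomial time and by $O(m)$ steps, to a skew program computing*
$$\sum_{x\in D}[x+\delta]^*\,g\,[x+\delta'].\tag{4}$$

*Proof.* Read the digits of $x$, beginning with the least significant one. Keep track of the carries in the additions of $\delta\bmod n^m$ and $\delta'\bmod n^m$ to $x$. During the first $e$ digits, also record whether the part read so far is less than, equal to or greater than the corresponding part of $\alpha$, and likewise for $\beta$. Here $e,\alpha,\beta$ are the parameters of $D$.

This requires $36$ states. The position, the state and the next digit of $x$ determine the next state and the next digits $a,a'$ of $x+\delta$ and $x+\delta'$ modulo $n^m$. The final state determines whether $x\in D$.

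Let $g_{0,\omega}:=g$ for the initial state $\omega$, and $g_{0,\omega}:=0$ for the other states. Put
$$g_{i+1,\omega'}:=\sum X_{a+1}\,g_{i,\omega}\,X_{a'+1},$$
summing over the pairs of a state $\omega$ and a digit that lead to $\omega'$ at position $i$. Each position costs $O(1)$ skew steps. The sum of $g_{m,\omega}$ over the states that signal $x\in D$ is (4). ∎

For a fixed machine $M$ as in Proposition 4.1, the reduction is as follows.

> INPUT: A string $y$ of length $\ell$.
>
> STEP 1: Construct the types, rules and colours of Proposition 4.1.
>
> STEP 2: Choose distinct words of the least possible common length $k$, called *tags*: a tag $t_\sigma$ for each type $\sigma$, and a tag $t_{\rho,j}$ for each rule $\rho$ and $1\le j\le\kappa$. Put $d:=m+k+1$.
>
> STEP 3: For the atom $p=(x,\sigma)$ let $w_p:=t_\sigma[x]$. For the clause $c$ of rule $\rho$ at address $x$ let $w_{c,j}:=t_{\rho,j}[x]$. These words are defined but not listed.
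>
> STEP 4: Assemble the polynomial (1) rule by rule, using Lemma 4.2.
>
> OUTPUT: The number $d$ and a skew program for $f$.

*Algorithm 1: From a computation to an NC polynomial*

### 4.3. The main theorem

Call a pair consisting of a program and a number $d$ *admissible* if:

- the program is skew and has size $s\le d^5$;
- it computes a symmetric $f$ with $\deg f=2d$ and $\operatorname{mindeg}f\ge2d-2$;
- either $f\in\Sigma^2$ or $f+2^{-N^2}\Theta_d\notin\Sigma^2$, where $N=N(n,d)$.

Lower bounds for admissible inputs apply in particular to the unrestricted problem.

**Theorem 4.3.** *Fix $n\ge2$, and consider the problem of deciding whether $f\in\Sigma^2$ for inputs promised to be admissible.*

(a) *The problem can be solved in time $N(n,d)^{O(1)}$, and it is EXP-complete.*

(b) *It cannot be solved in time $O(N(n,d)/d^6)$.*

(c) *For no $0<\varepsilon<1$ can it be solved in time $t^{1-\varepsilon}s^{O(1)}$, where $t$ is the number of monomials of $f$.*

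*Proof.* We first analyse Algorithm 1. There are $O(m^4)$ tags, so
$$m\le d\le m+O(\log m),\qquad N(n,d)=O(n^mm^4).\tag{5}$$
Fix a rule $\rho$ with window $D$ and shifts $\delta_1,\dots,\delta_\nu$, and let $\delta_0:=0$. All its clauses have the same letter $Z_c=:Z$. For the clause $c$ at address $x$ we have
$$u_{c,j}=\sum_{i=0}^\nu q_{j,i}\,[x+\delta_i].$$
Here the $q_{j,i}$ are integer combinations of tags that do not depend on $x$. Together they have $O(\kappa)$ monomials, with coefficients bounded by $K$. The contribution of $\rho$ to (1) is
$$\sum_{i,i'=0}^\nu\ \sum_{x\in D}[x+\delta_i]^*\,g_{i,i'}\,[x+\delta_{i'}],\qquad g_{i,i'}:=\sum_{j=0}^\kappa q_{j,i}^*(Z-j)^2q_{j,i'}.$$

Multiplication on either side by a word of length $k$, or by an integer of size $O(\kappa)$, costs $O(\log m)$ skew steps. So each $g_{i,i'}$ costs $O(\kappa\log m)$ steps. By Lemma 4.2, each of the $O(m^2)$ rules costs $O(m^2\log m)$ steps. The term $w_{p_0}^*w_{p_0}$ costs $O(m)$ steps. The whole program has size $O(m^4\log m)$ and is produced in polynomial time.

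If $m_0$ is large enough, this size is at most $d^5$, and $N$ exceeds the constant of Theorem 3.2. By that theorem and Proposition 4.1, the output is then admissible, and
$$f\in\Sigma^2\iff M\text{ accepts }y.\tag{6}$$

(a) Proposition 2.4 with $b=N^2$ gives the upper bound. It is exponential in the input length, because $2d\le s$. By padding, every language in EXP reduces to one that is decidable in time $O(n^\ell)$. Hardness now follows from (6).

(b) The time hierarchy theorem [HS66] states that if $T_2$ is time constructible and $T_1\log T_1=o(T_2)$, then some language is decidable in time $O(T_2)$ but not in time $O(T_1)$. Take $T_2=n^\ell$ and $T_1=n^\ell/\ell^2$, and let $M$ decide such a language in time $O(T_2)$.

Suppose that our problem could be solved in time $O(N(n,d)/d^6)$. By (5) and (6), running Algorithm 1 first would decide this language in time
$$\ell^{O(1)}+O(n^m/m^2)=O(n^\ell/\ell^2),$$
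a contradiction.

(c) There are $O(n^mm^2)$ clauses, and each contributes $O(\kappa^2)$ monomials to (1). Hence $t^{1-\varepsilon}s^{O(1)}\le n^{(1-\varepsilon)\ell}\ell^{O(1)}$, and the same contradiction results. ∎

**Remark 4.4.** Unless PSPACE = EXP, the difference $\deg f-\operatorname{mindeg}f\le2$ cannot be reduced in the hardness statement of (a). If the difference is $1$, then one of the extreme degrees is odd, and $f\notin\Sigma^2$. If it is $0$, then $f$ has a unique Gram matrix [KP10, Proposition 2.3], each entry of which is computable in polynomial time from the skew program. Positive semidefiniteness can be read off the characteristic polynomial. The parallel algorithm of [Ber84] therefore places this case in PSPACE.

**Remark 4.5.** For commuting variables, nonnegativity of a polynomial given by a straight-line program is a universal sentence over $\mathbb R$ of polynomial length. It can thus be decided in PSPACE [Can88], for any number of variables. So, unless PSPACE = EXP, positivity of programs in two noncommuting variables is strictly harder than its commutative counterpart, even though it reduces to a single SDP. Similarly, unless NP = EXP, no system of certificates that can be checked in polynomial time provides certificates of polynomial length for all SOHS given by skew programs.

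**Remark 4.6.** Theorem 4.3 determines the complexity on admissible inputs up to a polynomial; it does not determine the exponent of $N$. The upper bound uses the tolerance. We do not claim that exact membership lies in EXP.

## 5. AN APPLICATION: OPTIMIZATION OF NC POLYNOMIALS

For a symmetric $f$, let
$$f_{\min}:=\sup\{a\in\mathbb R\mid f-a\in\Sigma^2\}\in\mathbb R\cup\{-\infty\}.$$
This is the infimum of the eigenvalues of all $f(A)$, and it is the quantity computed in [KP10, §5]. The negative eigenvalues found in Theorem 3.2 are very small, so one might hope that rough estimates of $f_{\min}$ are easier to obtain. They are EXP-hard as well.

**Theorem 5.1.** *Fix $n\ge2$. For symmetric polynomials given by skew programs, it is EXP-hard to distinguish $f_{\min}=0$ from $f_{\min}=-\infty$. In particular, no polynomial time algorithm does so.*

*Proof.* Let $f$ come from an admissible input, and put $k:=2d+1$. Let $z:=Y_k\cdots Y_1$, where $Y_i:=X_1$ for odd $i$ and $Y_i:=X_2$ for even $i$. The polynomial $\tilde f:=z^*fz$ takes $O(d)$ further skew steps. If $f\in\Sigma^2$, then $\tilde f\in\Sigma^2$ and $\tilde f(0)=0$, so $\tilde f_{\min}=0$.

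Otherwise there are symmetric matrices $A$ and a vector $\xi$ with $\langle f(A)\xi,\xi\rangle<0$. Enlarge the space by an orthogonal summand with orthonormal basis $e_0,\dots,e_{k-1}$, extend $A$ by zero, and put $e_k:=\xi$. For $1\le i\le k$ add
$$\lambda_i\,(e_ie_{i-1}^t+e_{i-1}e_i^t)$$
to the matrix substituted for $Y_i$, where $\lambda_1=\lambda$, $\lambda_k=\mu$, and the other $\lambda_i$ equal $1$. Call the new tuple $A'$. Consecutive letters of $z$ are different, so $z(A')e_0=\lambda\mu\,\xi$. Hence
$$\langle\tilde f(A')e_0,e_0\rangle=\lambda^2\mu^2\langle f(A')\xi,\xi\rangle.$$

Starting from $\xi$, at least $k$ letters must be applied before the weight $\lambda$ appears. Since $\deg f<k$, the number $\langle f(A')\xi,\xi\rangle$ does not depend on $\lambda$. It is negative for small $\mu>0$. Fixing such a $\mu$ and letting $\lambda\to\infty$ shows that $\tilde f_{\min}=-\infty$.

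Hardness now follows from Theorem 4.3(a). The last assertion holds because P ≠ EXP, by the time hierarchy theorem. ∎
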